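# The Sherrington–Kirkpatrick spin glass model in a random field jointly Gaussian with the exchange interactions: pair densities determine the free energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate Gaussian density for each bond $J_{ij}$ and the field $h_i$ at its end leaves most of the joint law of the disorder unspecified. We ask whether it nevertheless determines the free energy of the Sherrington–Kirkpatrick model. We prove that it does, at every temperature, if the bonds are independent, the whole disorder is jointly Gaussian, and the covariance matrix of the fields has norm $o(N)$. The free energy is then given by a Parisi-type formula in which the correlations shift the variances of the local fields. Without joint Gaussianity the statement is false. For zero or weak ferromagnetic mean coupling we find the exact range of the free energy over all these Gaussian laws. Both ends are attained by uniform correlations, and a uniform field can be screened completely up to an explicit threshold. For centered fields, independence of bonds and fields gives the largest free energy up to the ferromagnetic transition, and fails to do so just beyond it.

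## 1. Introduction

Random fields and random exchange interactions are two basic forms of quenched disorder in magnets. The first competes with long-range order [2]. The second produces frustration, and its mean-field theory is the Sherrington–Kirkpatrick (SK) model [3], solved by Parisi [4] and rigorously by Guerra [5] and Talagrand [6]. With both present, the Hamiltonian is

$$H=-\sum_{i<j}J_{ij}S_iS_j-\sum_{i=1}^N h_iS_i,\qquad S_i=\pm1. \tag{1}$$

The bonds and fields are usually taken to be independent. Hadjiagapiou [1] proposed instead to draw each pair $(J_{ij},h_i)$ from a bivariate Gaussian probability density function (PDF) with a correlation coefficient $\rho$, and studied the model by the replica-symmetric method.

Such pair PDFs fix about $N^2$ covariances. A Gaussian joint law also requires the covariances $\operatorname{Cov}(J_{ij},h_k)$ with $k\notin\{i,j\}$, of which there are about $N^3/2$. These need not be a small perturbation, since they can make the fields a deterministic function of the bonds. This suggests two questions. *Do the pair PDFs determine the free energy? If so, which correlations make it largest and smallest?*

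We work with jointly Gaussian laws that have independent bonds and a field covariance matrix of norm $o(N)$. Theorem 1 answers the first question affirmatively, by an exact formula that includes replica symmetry breaking. Theorems 2 and 3 answer the second when the mean coupling $J_0$ satisfies $0\le J_0<1-\chi$. Here $\chi<1$ is the susceptibility of the independent model with centered bonds and fields. Theorem 4 shows that, for centered fields, independence is extremal for $J_0\le1/\chi$ but not immediately above this value.

In Section 2 we recall the Parisi formula, discuss earlier work and define the joint laws. In Section 3 we calculate the free energy. Section 4 treats screening and extremal correlations, and Section 5 contains the conclusions.

## 2. The free energy and the Parisi approach

Fix $0<\beta<\infty$. We work with the *pressure*

$$F_N=\frac1{\beta N}\,\mathbb E\ln\sum_S e^{-\beta H(S)},$$

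which is minus the free energy per spin. Throughout, $z$ is a standard Gaussian variable, $\bar x=N^{-1}\sum_i x_i$, $|x|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. We write $W$ for a GOE matrix, with variances $1/N$ off the diagonal and $2/N$ on it.

Let $\zeta$ be the distribution function of a probability measure on $[0,1]$, and let $\Phi=\Phi_\zeta$ solve

$$\Phi_t=-\tfrac12\big(\Phi_{xx}+\beta\zeta(t)\Phi_x^2\big),\qquad \Phi(1,x)=\ell(x):=\beta^{-1}\ln(2\cosh\beta x). \tag{2}$$

We use the following standard facts [7,8]. The function $\Phi$ is even in $x$ and Lipschitz in $\zeta\in L^1$. Its $x$-derivatives are bounded, with $|\Phi_x|\le1$ and $0<\Phi_{xx}\le\beta$ on a time interval of any length. For $t<t'$,

$$\Phi(t,x)=\sup_{|u|\le1}\mathbb E\Big[\Phi\Big(t',x+\beta\!\int_t^{t'}\!\zeta u+B_{t'}-B_t\Big)-\frac\beta2\int_t^{t'}\!\zeta u^2\Big], \tag{3}$$

where $B$ is a Brownian motion and $u$ is adapted. Finally, $\Phi_x$ is the expectation of $\ell'$ at the endpoint of the optimal diffusion. Its drift is bounded, so

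$$1-\Phi_x(t,x)\le c_\beta e^{-2\beta x}. \tag{4}$$

Our main input is the Parisi formula for site-dependent spin distributions.

**Parisi formula.** *Let $\nu_1,\dots,\nu_D$ be finite positive measures of compact support in $\mathbb R$, extended periodically to all sites. Along multiples $N$ of $D$,*

$$\frac1{\beta N}\mathbb E\ln\!\int\! e^{\frac\beta2\tau\cdot W\tau-\frac{\beta^2|\tau|^4}{4N}}\prod_i\nu_i(d\tau_i)\ \to\ \inf_{t_1,\zeta}\Big\{\frac1D\sum_{i\le D}\Psi_i(0,0)+\frac\beta2\int_0^{t_1}\!t(1-\zeta)\,dt\Big\}. \tag{5}$$

*Here $\zeta$ is a distribution function on $[0,t_1]$, and $\Psi_i$ solves the equation in (2) on that interval, with*
$$\Psi_i(t_1,x)=\beta^{-1}\ln\int e^{\beta x\tau-\beta^2t_1\tau^2/2}\nu_i(d\tau).$$

This is the vector-spin formula of Chen and Mourrat [9], as stated in [10, Eqs. (1.3), (1.7)], for the prior $\nu_1\otimes\dots\otimes\nu_D$ and the convex covariance function $A\mapsto\beta^2(\operatorname{tr}A)^2/(2D)$. It builds on Panchenko's work [11]. Enlarging $t_1$ with the measure fixed does not change the expression in braces.

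In particular, by discretization, the SK model with centered bonds and i.i.d. fields of integrable law $Y$, independent of the bonds, has limiting pressure

$$\mathcal P(Y)=\min_\zeta\Big\{\mathbb E\Phi_\zeta(0,Y)-\frac\beta2\int_0^1t\zeta\,dt\Big\}. \tag{6}$$

For $Y=\Delta z$ with $\Delta>0$, we denote the value by $F_*$, the minimizer by $\zeta_*$ and the corresponding solution of (2) by $\Phi^*$. The smallest point $a$ in the support of the minimizing measure satisfies [12, Proposition 2]

$$\mathbb E\,\Phi^*_x\big(a,\sqrt{a+\Delta^2}\,z\big)^2=a. \tag{7}$$

Gaussian fields independent of the bonds were studied in [12,13]. Ferromagnetic and Mattis interactions were added rigorously in [14,15] and, in great generality, in [16]. In all these works the additional terms are independent of the bonds. One dependent case is classical: if $h_i$ is proportional to $\sum_jJ_{ij}$, completing the square gives an SK model with shifted spins. This includes Russo's lattice gas [17] and is covered by Panchenko's generalized Parisi formula [18]. A general joint law has no such reduction, and we know of no earlier formula for it.

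We call a sequence of laws of $(J,h)$ **admissible** if the following hold, with $J_0$, $h_0$ and $\Delta>0$ fixed.

1. The bonds $J_{ij}=J_{ji}$, $i<j$, are independent with law $\mathcal N(J_0/N,1/N)$, and each $h_i$ has law $\mathcal N(h_0,\Delta^2)$.
2. All bonds and fields together are jointly Gaussian.
3. $\|\operatorname{Cov}(h)\|=o(N)$.

The third condition holds, for example, if the fields are independent of one another. The pair PDFs are encoded by the generally nonsymmetric matrix

$$C_{ij}=\operatorname{Cov}(h_i,J_{ij})=\rho_{ij}\Delta/\sqrt N,\qquad C_{ii}=0 .$$

Bessel's inequality gives $\sum_j\rho_{ij}^2\le1$. Hence, with $q(m)=|m|^2/N$,

$$\|C\|_F\le\Delta,\qquad |(Cm)_i|\le\Delta\sqrt{q(m)}. \tag{8}$$

Thus a constant $\rho\neq0$, as in [1], is incompatible with independent bonds once $N>1+\rho^{-2}$. Its consistent version is the **uniform correlation** $\rho_{ij}=r/\sqrt{N-1}$, with $|r|\le1$.

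Conversely, every array with $\sum_j\rho_{ij}^2\le1$ occurs. Take $h_i=h_0+\Delta\sqrt N\sum_j\rho_{ij}(J_{ij}-J_0/N)$ and add independent noise to bring the variance to $\Delta^2$. The off-diagonal covariances are $\Delta^2\rho_{ij}\rho_{ji}$, so $\|\operatorname{Cov}(h)\|\le\Delta^2(1+\sqrt N)$.

## 3. The Sherrington–Kirkpatrick model in a correlated random field – Variational formula

For $q\in[0,1]$, $|\mu|\le1$ and $s\ge0$, put

$$\psi_\zeta(q;\mu,s)=\inf_{\lambda\in\mathbb R}\big\{\mathbb E\Phi_\zeta(q,\lambda+sz)-\lambda\mu\big\}.$$

For $m\in[-1,1]^N$, let $q=q(m)$ and

$$v_i=\Delta^2+2(Cm)_i .$$

The number $v_i$ can be negative, but (8) gives $q+v_i\ge(\Delta-\sqrt q)^2$. With $U(\mu)=J_0\mu^2/2+h_0\mu$, define

$$\mathcal G_N(m)=\inf_\zeta\Big\{\frac1N\sum_i\psi_\zeta\big(q;m_i,\sqrt{q+v_i}\big)-\frac\beta2\int_q^1t\zeta\,dt\Big\},\qquad \mathcal F_N(m)=U(\bar m)+\mathcal G_N(m). \tag{9}$$

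**Theorem 1.** *For every admissible sequence and all $\beta,J_0,h_0$,*

$$F_N-\max_{m\in[-1,1]^N}\mathcal F_N(m)\longrightarrow0 .$$

*Consequently, two admissible sequences with the same PDFs for the pairs $(J_{ij},h_i)$ have asymptotically the same pressure and the same mean ground-state energy per spin.*

The last assertion follows from the first, because the pressure is within $\beta^{-1}\ln2$ of its zero-temperature value.

For example, let $h_i-h_0$ be the normalized sum of the centered bonds at site $i+1$ (modulo $N$). The fields are then determined by the bonds, but $(Cm)_i=O(1/N)$. The limiting pressure is therefore that of the independent model.

To prove Theorem 1, we divide the sites into boundedly many blocks and fix the block magnetizations. For a suitable partition, the remaining interaction can be made independent of the remaining field at a small cost in energy. Only the one-site variances of that field then matter, and these involve only $C$. The recentering at $m$ and the Legendre transform on $[q,1]$ follow the generalized TAP approach of Chen, Panchenko and Subag [19].

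### 3.1. The one-site functional

**Lemma 1.**

*(i) The function $\psi_\zeta$ is concave in $\mu$, and nondecreasing and 1-Lipschitz in $s$. For bounded $s$ it is bounded and uniformly continuous in $(q,\mu,s)$, uniformly in $\zeta$.*

*(ii) The function $\phi(x)=\mathbb E\Phi_\zeta(q,x+sz)$ satisfies $\phi'''\le0$ on $[0,\infty)$. Consequently $\phi$ is a concave function of $x^2$, and $\psi_\zeta$ is a concave function of $\mu^2$.*

*(iii) If $0\le q'\le q(m)$ and $w_i\ge\max(v_i,-q')$, then for every $\zeta$,*

$$\mathcal G_N(m)\le\frac1N\sum_i\psi_\zeta\big(q';m_i,\sqrt{q'+w_i}\big)-\frac\beta2\int_{q'}^1t\zeta\,dt. \tag{10}$$

*Proof.* (i) An infimum of affine functions is concave. The assertions about $s$ hold because $\Phi$ is convex and 1-Lipschitz in $x$. By (4), restricting $\lambda$ to a large compact interval changes $\psi_\zeta$ by a uniformly small amount. The restricted infimum is Lipschitz, since $|\Phi_t|\le\beta$.

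(ii) This is a familiar inequality of GHS type (compare [20]). For a step function $\zeta$, the bounded function $w=\Phi_{xxx}$ satisfies

$$w_t+\tfrac12w_{xx}+\beta\zeta(\Phi_xw_x+3\Phi_{xx}w)=0,$$

with $w(t,0)=0$ and $w(1,x)\le0$ for $x\ge0$. The maximum principle gives $w\le0$ on the half-line. Gaussian smoothing amounts to a further time interval with $\zeta=0$, and general $\zeta$ follow by approximation.

Thus $\phi'$ is concave on $[0,\infty)$ and vanishes at $0$. It follows that $\phi'(x)/x$ is nonincreasing for $x>0$, and that $-\partial_\mu\psi_\zeta/\mu=(\phi')^{-1}(\mu)/\mu$ is nondecreasing on $(0,1)$. These are the two concavity statements.

(iii) Use the constant control $u=m_i$ on $[q',q]$ in (3), and absorb the resulting shift into $\lambda$. This gives

$$\psi_\zeta\big(q';m_i,\sqrt{q'+w_i}\big)\ge\psi_\zeta\big(q;m_i,\sqrt{q+w_i}\big)+\frac\beta2m_i^2\int_{q'}^q\zeta .$$

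Average over $i$, and use monotonicity in $s$ together with $q\int_{q'}^q\zeta\ge\int_{q'}^qt\zeta$. ∎

### 3.2. Fixed block magnetizations

Given a partition of the sites, let $P$ be the orthogonal projection that averages over each block, and let $Q=1-P$. For $m\in P\{\pm1\}^N$, call $\{S:PS=m\}$ a *slice* and write $\tau=S-m$. For deterministic $y\in\mathbb R^N$, set

$$G_N(m,y)=\frac1{\beta N}\mathbb E\ln\sum_{PS=m}\exp\beta\big(\tfrac12\tau\cdot W\tau+y\cdot\tau\big).$$

**Lemma 2.** *Fix $K$ and $M$. Uniformly over partitions into at most $K$ blocks, over $m$, and over $|y|^2\le MN$,*

$$G_N(m,y)=\inf_{\zeta,\lambda}\Big\{\frac1N\sum_i\big[\Phi_\zeta(q,y_i+\lambda_i)-m_i(y_i+\lambda_i)\big]-\frac\beta2\int_q^1t\zeta\,dt\Big\}+o(1), \tag{11}$$

*where $q=q(m)$ and $\lambda$ ranges over block-constant vectors.*

*Proof.* **Reduction to periodic data.** Describe the slice by one of its configurations $S^0$. Suppose that we change the block labels and $S^0$ at no more than $\delta N$ sites, and change $y$ by at most $\delta N$ in $\ell^1$. Then $m$ changes by $O(\delta N)$ in $\ell^1$. Every configuration of either slice is within Hamming distance $O(\delta N)$ of the other slice.

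Moving a configuration to the other slice changes its energy by $O(\sqrt\delta)N(1+\|W\|)$. At most $e^{O(\delta\ln(1/\delta))N}$ configurations have the same image. So the left side of (11) changes by a uniformly small amount. The same holds on the right, since (4) and $|y|^2\le MN$ allow us to restrict $\lambda$ to a compact set with a uniformly small error. Deleting boundedly many sites changes both sides by $o(1)$.

Now truncate and round $y$. Approximate the frequencies of the finitely many types $(\text{block},S_i^0,y_i)$ by positive multiples of $1/D$. For a given accuracy, finitely many patterns suffice. After relabeling the sites, we may therefore assume that the data are $D$-periodic and independent of $N$, and that $|m_i|<1$.

**Removal of the constraint.** For block-constant $\lambda$, define

$$p(\lambda)=\lim_{N\to\infty}\frac1{\beta N}\mathbb E\ln\sum_{S\in\{\pm1\}^N}\exp\beta\Big(\tfrac12\tau\cdot W\tau+(y+\lambda)\cdot\tau-\frac{\beta|\tau|^4}{4N}\Big).$$

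This limit is given by (5). Let $\tilde\Phi$ solve the equation in (2) on $[0,t_1]$ with terminal value $\ell$. Using $\tau_i^2=1-m_i^2-2m_i\tau_i$, one checks by substitution that

$$\Psi_i(t,x)=\tilde\Phi(t,X)-m_iX-\frac\beta2\Big(t_1(1-m_i^2)+m_i^2\!\int_t^{t_1}\!\zeta\Big),$$

where $X=x+y_i+\lambda_i+\beta m_i\big(t_1-\int_t^{t_1}\zeta\big)$.

Thus $p$ is an infimum of functions with uniformly bounded Hessians. It is also convex, so it is differentiable. Since $|m_i|<1$, it is coercive and has a minimizer $\lambda^*$, at which its gradient vanishes.

Given $\delta>0$, choose $\theta>0$ such that changing $\lambda^*$ by $\pm\theta$ on one block raises $p$ by less than $\theta\delta/2$. Chernoff's bound and Gaussian concentration show that, with probability tending to one, almost all the Gibbs weight at $\lambda^*$ lies on configurations whose block sums of $\tau$ are at most $\delta N$ in modulus. Move these configurations onto the slice as above. There $\lambda\cdot\tau=0$ and $|\tau|^2=N(1-q)$. Letting $\delta\to0$ gives

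$$\lim G_N(m,y)=\min p+\tfrac\beta4(1-q)^2, \tag{12}$$

the inequality $\le$ being immediate by restriction to the slice.

**Evaluation.** The shift in $X$ is block-constant and can be absorbed into $\lambda$. Hence $\min p$ is the infimum over $t_1,\zeta,\lambda$ of

$$\frac1N\sum_i\big[\tilde\Phi(0,y_i+\lambda_i)-m_i(y_i+\lambda_i)\big]-\frac{\beta t_1}2+\frac\beta2\int_0^{t_1}(t+q)(1-\zeta)\,dt. \tag{13}$$

We may assume $t_1\ge1-q$. Since $\ell''+\beta\zeta\ell'^2\ge\beta\zeta$, the comparison principle gives

$$\tilde\Phi(1-q,\cdot)\ge\ell+\frac\beta2\int_{1-q}^{t_1}\zeta .$$

Truncating the time interval at $1-q$ therefore lowers (13) by at least $\frac\beta2\int_{1-q}^{t_1}(t+q-1)(1-\zeta)\,dt\ge0$. So we may take $t_1=1-q$. After shifting time by $q$, the last two terms of (13) become $-\frac\beta4(1-q)^2-\frac\beta2\int_q^1t\zeta$. Together with (12), this proves (11). ∎

### 3.3. Decoupling the bonds from the fields

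From now on, $W_{ij}=J_{ij}-J_0/N$ for $i\ne j$, the diagonal of $W$ is independent of everything else, and $g_i=h_i-h_0$. Define

$$T_k=\mathbb E[g_kW],\qquad Z=\sum_{k=1}^N\eta_kT_k,\qquad \|A\|_*=\frac1N\max_{x\in[-1,1]^N}|x\cdot Ax|,$$

where the $\eta_k$ are new independent standard Gaussians. The matrices $T_k$ contain all the bond–field covariances. Bessel's inequality gives $\sum_k\|T_k\|_F^2\le2\Delta^2$.

The next lemma is a regularity lemma in the spirit of Frieze and Kannan [21]. A related principle, that linear measurements of a Gaussian matrix can be simulated by matrix–vector products up to a small error in operator norm, appears in query complexity [22, Theorem 10].

**Lemma 3.** *For every $\varepsilon>0$ there is a partition into at most $K(\varepsilon,\Delta)$ blocks such that it and all its refinements satisfy*

$$\mathbb E\|QZQ\|_*\le\varepsilon^2,\qquad \max_{m\in[-1,1]^N}\|QCm\|_1\le\varepsilon^2N. \tag{14}$$

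*Proof.* The positive semidefinite matrix $\Sigma=\sum_kT_k^2+CC^{\mathsf T}$ has trace at most $3\Delta^2$. Let $R$ be its spectral projection for eigenvalues above $\theta>0$. Its rank $d$ is at most $3\Delta^2/\theta$.

Put $R^\perp=1-R$ and $B_k=R^\perp T_kR^\perp$. Then $\|R^\perp C\|\le\sqrt\theta$. Also, $\sum_kB_k^2$ has norm at most $\theta$ and trace at most $2\Delta^2$. Wick's formula and $\operatorname{tr}(B_kB_lB_kB_l)\le\operatorname{tr}(B_k^2B_l^2)$ give the usual matrix Khintchine estimate

$$\mathbb E\|R^\perp ZR^\perp\|^4\le3\operatorname{tr}\Big[\Big(\sum_kB_k^2\Big)^2\Big]\le6\Delta^2\theta .$$

Take an orthonormal basis of the range of $R$. In each basis vector, delete the entries larger than $1/(\delta\sqrt N)$ in modulus and round the others to multiples of $\delta/\sqrt N$. The $\ell^1$ error is at most $2\delta\sqrt N$. Partition the sites according to the $d$ rounded entries. The number of blocks is bounded in terms of $d$ and $\delta$.

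For any refinement and any $x\in[-1,1]^N$, the vector $Qx\in[-2,2]^N$ is orthogonal to the rounded vectors. Hence $|RQx|\le4\delta\sqrt{dN}$. Since $|Qx|\le\sqrt N$ and $\mathbb E\|Z\|\le\sqrt2\Delta$, we obtain

$$\mathbb E\|QZQ\|_*\le(6\Delta^2\theta)^{1/4}+8\Delta\delta\sqrt{2d},\qquad |Qx\cdot Cm|\le\big(\sqrt\theta+4\Delta\delta\sqrt d\big)N .$$

Choose first $\theta$ and then $\delta$ small. ∎

**Lemma 4.** *Assume (14), and let $A=QWQ$. On an enlarged probability space there exist $A'$ and $g'$ such that $A'$ has the law of $A$, the pair $(WP,g')$ has the law of $(WP,g)$, and $A'$ is independent of $(WP,g')$. Moreover,*

$$\mathbb E\|A-A'\|_*\le\sqrt2\,\varepsilon,\qquad \mathbb E|g-g'|^2\le2\varepsilon^2N .$$

*Proof.* Write $A=\mathcal A\xi$, with $\mathcal A$ linear and injective and $\xi$ a standard Gaussian vector. Write $g=L\xi+g^\perp$, where $L=\mathbb E[g\xi^{\mathsf T}]$. The matrices $QWQ$ and $WP$ are independent. By joint Gaussianity, $\xi$ is therefore independent of $(WP,g^\perp)$. Note that $\mathcal AL^{\mathsf T}\eta=QZQ$.

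Let $\Pi$ be the spectral projection of $L^{\mathsf T}L$ for eigenvalues above $\varepsilon^2$. With an independent copy $\xi'$ of $\xi$, put

$$\xi_1=\Pi\xi'+(1-\Pi)\xi,\qquad \xi_2=\Pi\xi+(1-\Pi)\xi',$$

and set $A'=\mathcal A\xi_1$ and $g'=L\xi_2+g^\perp$. The vectors $\xi_1,\xi_2$ are independent standard Gaussians, jointly independent of $(WP,g^\perp)$. This proves the distributional assertions.

Since $L$ has rank at most $N$,

$$\mathbb E|g-g'|^2=2\|L(1-\Pi)\|_F^2\le2\varepsilon^2N .$$

Since $\Pi\preceq\varepsilon^{-2}L^{\mathsf T}L$, the vector $\varepsilon^{-1}L^{\mathsf T}\eta$ is distributed as $\Pi\xi$ plus an independent centered Gaussian vector. Jensen's inequality gives

$$\mathbb E\|A-A'\|_*=\sqrt2\,\mathbb E\|\mathcal A\Pi\xi\|_*\le\sqrt2\,\varepsilon^{-1}\mathbb E\|QZQ\|_*\le\sqrt2\,\varepsilon. \qquad ∎$$

### 3.4. Proof of Theorem 1

Let $m^*$ maximize $\mathcal F_N$. Refine the partition of Lemma 3 so that $m^*$ varies by at most $\varepsilon$ on each block. The number $K$ of blocks remains bounded in $N$.

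Put $m=PS$, $\tau=QS$ and $y(m)=Wm+g$. Up to a spin-independent term of bounded mean,

$$-H=NU(\bar m)+\tfrac12S\cdot AS+y(m)\cdot\tau+\big[\tfrac12m\cdot Wm+g\cdot m\big].$$

The expected maximum modulus of the bracket is $o(N)$, because

$$\mathbb E\|PWP\|_F^2\le2K^2/N,\qquad \mathbb E|Pg|^2\le K\|\operatorname{Cov}(h)\|=o(N).$$

We drop the bracket. By Lemma 4, replacing $(A,g)$ by $(A',g')$ then changes the pressure by $O(\varepsilon)$. There are at most $(N+1)^K$ slices. Gaussian concentration in $A'$, conditionally on $(WP,g')$, therefore gives

$$F_N=\mathbb E\max_{m\in P\{\pm1\}^N}\big[U(\bar m)+G_N(m,y(m))\big]+O(\varepsilon)+o(1). \tag{15}$$

Here we have used that $(WP,g')$ and $(WP,g)$ have the same law.

With probability tending to one, $\|W\|\le3$ and $|g|^2\le2\Delta^2N$. The complementary event contributes $o(1)$ to (15), because the maximum is bounded in $L^2$. So Lemma 2 applies.

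For fixed $m$, the vector $y(m)$ is centered Gaussian. Its covariance has norm $o(N)$, and

$$\operatorname{Var}y_i(m)=s_i^2+m_i^2/N,\qquad s_i^2:=q(m)+\Delta^2+2(Cm)_i . \tag{16}$$

Let $\phi_i$ be 2-Lipschitz functions that depend on $i$ only through its block. The Gaussian Poincaré inequality and (16) give

$$\frac1N\sum_i\big[\phi_i(y_i(m))-\mathbb E\phi_i(s_iz)\big]\to0\quad\text{in }L^1 . \tag{17}$$

The same holds for the supremum of the modulus over all such $\phi$ and all block-constant $m\in[-1,1]^N$. Indeed, normalize $\phi_i(0)=0$. These functions have finite nets on compact intervals, and the second moments control the tails. The vectors $m$ have nets of bounded size for the norm $|m|/\sqrt N$, and $|y(m)-y(m')|\le\|W\||m-m'|$.

Apply (17) to the functions in (11). Next replace $s_i^2$ by its block average $\tilde s_i^2$. By (14),

$$\frac1N\sum_i|s_i-\tilde s_i|\le\big(2\|QCm\|_1/N\big)^{1/2}\le\sqrt2\,\varepsilon .$$

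The infimum over $\lambda$ on each block is now $\psi_\zeta(q;m_i,\tilde s_i)$. Replacing $\tilde s_i$ by $s_i$ again, we obtain

$$F_N=\max_{m\in P\{\pm1\}^N}\mathcal F_N(m)+O(\varepsilon)+o(1).$$

This set contains a vector within $\ell^1$ distance $\varepsilon N+2K$ of $m^*$. By (8) and Lemma 1(i), $\mathcal F_N$ has a modulus of continuity for $\|\cdot\|_1/N$ that does not depend on $N$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## 4. Exact results. Screening and extremal correlations

### 4.1. The reference system

Put

$$\varphi(x,v)=\mathbb E\Phi^*(0,x+\sqrt v z)-\frac\beta2\int_0^1t\zeta_*\,dt,\qquad \chi=\varphi_{xx}(0,\Delta^2).$$

Then $\varphi(0,\Delta^2)=F_*$ and $\varphi_v=\varphi_{xx}/2$.

Equation (7) forces $a>0$. Gaussian integration by parts, the Cauchy–Schwarz inequality and (7) give

$$\Phi^*_{xx}(0,0)=a^{-1/2}\,\mathbb E\big[z\,\Phi^*_x(a,\sqrt az)\big]<1,$$

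because $|\Phi_x^*(a,x)|$ increases strictly with $|x|$. By Lemma 1(ii), $\Phi^*_{xx}(0,\cdot)$ is largest at $0$, and $\varphi(0,\cdot)$ is concave. Hence

$$0<\chi<1,\qquad \varphi(x,v)\le F_*+\frac\chi2(v-\Delta^2)+\frac{x^2}2\quad(v\ge0). \tag{18}$$

We also need a lower bound. Let $X=\Delta|z|$ and $u=\Phi_x^*(0,\cdot)$, so that $\mathcal P(X)=F_*$ and $\mathbb E[u(X)|z|]=\Delta\chi$. For any integrable $Y$ on the same probability space, the function $\theta\mapsto\mathcal P(X+\theta(Y-X))$ is convex on $\mathbb R$, being a limit of pressures. Fixing $\zeta=\zeta_*$ in (6) gives a differentiable upper bound that touches it at $\theta=0$. Therefore

$$\mathcal P(Y)\ge F_*+\mathbb E[u(X)(Y-X)]. \tag{19}$$

Define $\gamma_l(t)$ by $\mathbb P(|l+z|\le\gamma_l(t))=\mathbb P(|z|\le t)$, and set

$$\Lambda(l)=\mathbb E\big[u(X)\big(\gamma_l(|z|)-|z|\big)\big].$$

For $t>0$, the number $\gamma_l(t)$ increases strictly with $|l|$. It equals $t+tl^2/2+o(l^2)$ near $l=0$ and is asymptotic to $|l|$ at infinity. Fatou's lemma gives

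$$\liminf_{l\to0}\Lambda(l)/l^2\ge\Delta\chi/2,\qquad \Lambda(l)\ge c\min(l^2,|l|)\ \text{ for some }c>0. \tag{20}$$

Now let $I$ be a uniformly chosen site, and let $v_i>0$. Since $\mathcal P(Y)$ depends only on the law of $|Y|$, we may apply (19) with $Y=\sqrt{v_I}\,\gamma_{\lambda_I/\sqrt{v_I}}(|z|)$. This yields

$$\mathcal P(\lambda_I+\sqrt{v_I}z)\ge F_*+\frac1N\sum_i\Big[\Delta\chi(\sqrt{v_i}-\Delta)+\sqrt{v_i}\,\Lambda\big(\lambda_i/\sqrt{v_i}\big)\Big]. \tag{21}$$

Together with $\mathcal P(\lambda+\Delta z)\le\varphi(\lambda,\Delta^2)$, it shows that

$$\mathcal P(\lambda+\Delta z)=F_*+\tfrac12\chi\lambda^2+o(\lambda^2). \tag{22}$$

Thus $\chi$ is the susceptibility of the reference system, whether or not replica symmetry is broken.

### 4.2. The effective field

Define

$$b_j=h_0+\chi\sum_i\operatorname{Cov}(h_i,J_{ij}),\qquad \mathcal B_N=\frac1N\sum_j\min(b_j^2,|b_j|).$$

The field $h_i$ polarizes spin $i$, and the correlated bond $J_{ij}$ transmits a nonzero mean field to site $j$. The following theorem makes this interpretation of $b_j$ precise.

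**Theorem 2.** *There are constants $c,c'>0$, depending only on $\beta,\Delta,J_0$, such that every admissible sequence satisfies*

$$F_N\ge F_*+c\,\mathcal B_N-o(1),$$

*and, if $J_0<1-\chi$,*

$$F_N\le F_*+c'\mathcal B_N+o(1).$$

*In particular, for $J_0<1-\chi$, we have $F_N\to F_*$ if and only if $N^{-1}\sum_j|b_j|\to0$.*

*Proof.* We use the identity $h_0\bar m+\frac\chi2(\bar v-\Delta^2)=b\cdot m/N$.

For the upper bound, apply (10) with $q'=0$, $\zeta=\zeta_*$ and $w_i=\max(v_i,0)\le v_i+q$. Choose $\lambda=m_i$ at site $i$ and use (18). Since $\bar m^2\le q$,

$$\mathcal F_N(m)\le F_*+\frac1N\sum_j\Big[b_jm_j-\frac{1-\chi-\max(J_0,0)}2\,m_j^2\Big]. \tag{23}$$

Maximize over $|m_j|\le1$ and apply Theorem 1.

For the lower bound, suppose that $|m_j|\le\kappa\le\min(1,\Delta/4)$. Then $\Delta^2/2\le v_i\le3\Delta^2/2$. In (9) we may take $\zeta=0$ on $[0,q)$, so

$$\mathcal G_N(m)\ge\inf_{\lambda\in\mathbb R^N}\big\{\mathcal P(\lambda_I+\sqrt{v_I}z)-\lambda\cdot m/N\big\}.$$

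By (8),

$$\Delta(\sqrt{v_i}-\Delta)=\tfrac12(v_i-\Delta^2)-\tfrac12(\sqrt{v_i}-\Delta)^2\ge\tfrac12(v_i-\Delta^2)-2q .$$

Also, $c_0\min(\lambda^2,|\lambda|)-\lambda\mu\ge-\mu^2/(4c_0)$ whenever $|\mu|\le c_0$. For small $\kappa$, (20) and (21) therefore give

$$\mathcal F_N(m)\ge F_*+b\cdot m/N-c_1q(m),$$

with $c_1=c_1(\beta,\Delta,J_0)$. Take $m_j=\kappa\operatorname{sgn}(b_j)\min(|b_j|,1)$. Then $b\cdot m/N=\kappa\mathcal B_N$ and $q(m)\le\kappa^2\mathcal B_N$. Any sufficiently small $\kappa$ proves the claim. ∎

For uniform correlation, $b_j=h_0+rh_c+o(1)$, where

$$h_c=\chi\Delta .$$

The mean magnetization is $\partial F_N/\partial h_0$, and $F_N$ is convex in $h_0$. For $J_0<1-\chi$, the two bounds therefore show that **the mean magnetization tends to zero exactly on the line $h_0=-rh_c$**. Elsewhere it stays away from zero and has the sign of $h_0+rh_c$. In particular, a uniform correlation with $r\ne0$ magnetizes the system at every positive temperature, even when $h_0=J_0=0$.

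### 4.3. The range of the free energy

For $v\ge-\mu^2$ and $|r|\le1$, set

$$\Gamma(\mu,v)=\inf_\zeta\Big\{\psi_\zeta\big(\mu^2;\mu,\sqrt{\mu^2+v}\big)-\frac\beta2\int_{\mu^2}^1t\zeta\,dt\Big\},$$

$$F(r)=\max_{|\mu|\le1}\big\{U(\mu)+\Gamma(\mu,\Delta^2+2r\Delta\mu)\big\}. \tag{24}$$

By reversing all spins and fields, we may assume that $h_0\ge0$.

**Theorem 3.** *Let $h_0\ge0$ and $r_*=-\min(1,h_0/h_c)$.*

*(i) Every admissible sequence with uniform correlation $r$ has $F_N\to F(r)$.*

*(ii) If $J_0\ge0$, every admissible sequence has $\limsup F_N\le F(1)$.*

*(iii) If $0\le J_0<1-\chi$, the limit points of $F_N$, over all admissible sequences, form exactly the interval $[F(r_*),F(1)]$. Moreover, $F(r_*)=F_*$ if and only if $h_0\le h_c$.*

*Proof.* (i) Replacing $C$ by the matrix with all entries $r\Delta/N$ changes $\mathcal F_N$ by $o(1)$ and preserves (8). Then $v_i=\Delta^2+2r\Delta\bar m\ge-\bar m^2$. Apply (10) with $q'=\bar m^2$ and $w_i=v_i$. Concavity in $\mu$ gives

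$$\mathcal G_N(m)\le\Gamma(\bar m,\Delta^2+2r\Delta\bar m),$$

with equality for constant $m$.

(ii) Put $\mu=\sqrt{q(m)}$. Then $U(\bar m)\le U(\mu)$, and (8) gives $v_i\le\Delta^2+2\Delta\mu$. By Lemma 1, $\psi_\zeta$ is nondecreasing in $s$ and concave in the squared magnetization. Jensen's inequality gives $\mathcal G_N(m)\le\Gamma(\mu,\Delta^2+2\Delta\mu)$. Hence $\mathcal F_N(m)\le F(1)$.

(iii) If $h_0\le h_c$, the uniform correlation $r_*$ has $\mathcal B_N\to0$. By Theorem 2, $F(r_*)=F_*$ and no limit point is smaller.

Suppose that $h_0>h_c$. Theorem 2 gives $F(-1)>F_*$. For $r=-1$ and $\mu<0$, (23) bounds the expression in (24) by $F_*$. So its maximum is attained at some $\mu\ge0$. For an arbitrary admissible law, the constant vector $m_i=\mu$ has $v_i\ge\Delta^2-2\Delta\mu$. By monotonicity in $s$, we get $\mathcal F_N(m)\ge F(-1)$.

Finally, $F(r)$ is continuous, so all intermediate values occur. ∎

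The interval is the same if the fields are required to be independent of one another. To see this, let $x_i=\sum_{j\ne i}W_{ij}$, whose covariance matrix is $V=\frac{N-2}N\,\mathrm{Id}+\frac1N\mathbf 1\mathbf 1^{\mathsf T}$. The vector $g=\Delta(rV^{-1/2}x+\sqrt{1-r^2}\,\eta)$ has i.i.d. entries. It has $C_{ij}=r\Delta/N+O(N^{-2})$ for $i\ne j$, so the pressure again tends to $F(r)$.

### 4.4. When independence is extremal

**Theorem 4.** *Let $h_0=0$.*

*(i) If $J_0\le1/\chi$, the independent model has limiting pressure $F_*$, and every admissible sequence has $\liminf F_N\ge F_*$.*

*(ii) There are an admissible choice of correlations and a number $\delta>0$ such that, for $1/\chi<J_0<1/\chi+\delta$, the correlated model has limiting pressure $F_*$, while that of the independent model is strictly larger.*

*Proof.* The lower bound $F_*$ is part of Theorem 2. Take $C_{ij}=(-1)^ir\Delta/N$ for $i\ne j$, where $0\le r\le\min(1,\Delta/4)$. Write $\mu=\bar m$. Apply (10) with $q'=0$, $\zeta=\zeta_*$ and $\lambda=\mu/\chi$ at every site. This gives

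$$\mathcal F_N(m)-F_*\le\tfrac12(J_0-1/\chi)\mu^2+d(\mu)+e_r(\mu)+o(1),$$

where

$$d(\mu)=\varphi(\mu/\chi,\Delta^2)-F_*-\frac{\mu^2}{2\chi},\qquad e_r(\mu)=\frac12\sum_\pm\varphi(\mu/\chi,\Delta^2\pm2r\Delta\mu)-\varphi(\mu/\chi,\Delta^2).$$

Lemma 1(ii) gives $d\le0$. Taking $r=0$ proves (i).

For (ii), note that

$$\varphi_{xxxx}(0,\Delta^2)=\Delta^{-1}\mathbb E\big[z\,\Phi^*_{xxx}(0,\Delta z)\big]<0 .$$

Indeed, the integrand is nonpositive, and it cannot vanish identically because $\Phi^*_x$ is bounded and strictly increasing. It follows that $d(\mu)<0$ for $\mu\ne0$.

Since $\varphi_{vv}=\varphi_{xxxx}/4$, there are $c,\mu_0>0$, independent of $r$, such that $e_r(\mu)\le-cr^2\mu^2$ for $|\mu|\le\mu_0$. Also, $e_r=O(r^2)$ uniformly on $[-1,1]$. For a small fixed $r>0$, we conclude that $d+e_r\le-\delta\mu^2/2$ on $[-1,1]$, for some $\delta>0$. Thus $F_N\to F_*$ whenever $J_0<1/\chi+\delta$.

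For the independent model, use $J_0\bar S^2/2\ge\lambda\bar S-\lambda^2/(2J_0)$. Its limiting pressure is at least $\mathcal P(\lambda+\Delta z)-\lambda^2/(2J_0)$. By (22), this exceeds $F_*$ for small $\lambda\neq0$ when $J_0>1/\chi$. ∎

The pressure is convex in $J_0$, and its derivative is half the mean square magnetization, up to $O(1/N)$. So $J_0=1/\chi$ is the ferromagnetic transition of the independent model, and the correlations in (ii) postpone it.

### 4.5. Joint Gaussianity cannot be dropped

Take $J_0=h_0=0$. Let $S^*$ be a zero-field ground state, with its global sign chosen by an independent fair coin. Put $h_i=\Delta|z_i|S_i^*$, with new independent standard Gaussians $z_i$.

By gauge symmetry, $S^*$ is uniform on the cube, so the fields are i.i.d. $\mathcal N(0,\Delta^2)$. Because of the coin, each single field is independent of the whole family of bonds. All pair PDFs are therefore those of the independent model.

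Retaining only $S^*$ in the partition function gives

$$\liminf F_N\ge\mathcal P(0)-\beta^{-1}\ln2+\Delta\sqrt{2/\pi}.$$

On the other hand, (19) with $Y=0$ gives $F_*\le\mathcal P(0)+\Delta^2$. For $\Delta=0.4$ and $\beta\ge5$, it follows that $\liminf F_N>F_*$.

## 5. Conclusions and discussions

Among admissible Gaussian laws, the pair PDFs of the kind introduced in [1] contain all the information needed for the limiting free energy. They enter through one substitution: the variance $\Delta^2$ of the field at site $i$ becomes $\Delta^2+2(Cm)_i$. Covariances between a bond and the fields at other sites have no effect at this order, even when they make the fields a function of the bonds.

For $0\le J_0<1-\chi$, the uniform correlation of [1], taken on the scale $N^{-1/2}$, attains every possible value of the limiting free energy. In this range, correlations can cancel the contribution of a mean field exactly when $|h_0|\le\chi\Delta$. No assumption of replica symmetry is needed for any of these results.

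We have not determined the smallest pressure for arbitrary $J_0$ and $h_0$. Theorem 4 shows that independence ceases to be extremal at the ferromagnetic transition. We have also not obtained a useful rate of convergence in Theorem 1, so the remaining covariances may still affect finite-size corrections and fluctuations.
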